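\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\def\Tr{\mathrm{Tr}}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\cR{\mathcal{R}}
\def\cN{\mathcal{N}}
\def\Prob{\mathrm{Prob}}

\begin{document}

\centerline{\Large\bf Landscape Complexity and the Replica Symmetry}
\centerline{\Large\bf Breaking Condition from a Monotonicity Inequality}

\vskip 0.5cm
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We give a short proof of the results of Fyodorov and Williams on a smooth isotropic Gaussian landscape in $N\gg1$ dimensions, confined by a potential $NU(\x^2/2N)$ with $U'>0$ and $U''\ge0$. The annealed complexities of stationary points and of minima are positive under one and the same condition, which is the zero-temperature de Almeida--Thouless condition of the replica method. When the threshold is approached through a smooth family of confinements they vanish quadratically and cubically, respectively, and we find both coefficients. The proof rests on an elementary inequality valid for every $N$: stiffening a quadratic well along any one of its axes cannot increase the mean number of stationary points or of minima. It removes the need for Hermite asymptotics, logarithmic potentials and large deviation rate functions. For parabolic confinement we also recover the dependence of the complexity on the index.
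\end{abstract}

\section{Introduction and General Discussion}

The onset of glassy behaviour in a disordered system can be located in two ways. One may compute the free energy with replicas and find where the replica-symmetric solution fails the stability test of de Almeida and Thouless \cite{AT}. Or one may count the stationary points of the energy and find where they become exponentially numerous. The two answers can be compared explicitly for a single particle in a high-dimensional random potential \cite{MP,Engel,FS}, with energy
\begin{equation}\label{model}
{\cal H}(\x)=N\,U\!\left(\frac{\x^2}{2N}\right)+V(\x),\qquad
\langle V(\x_1)V(\x_2)\rangle=Nf\!\left(\frac{(\x_1-\x_2)^2}{2N}\right).
\end{equation}
Here $\x\in\mathbb{R}^N$ and brackets denote the disorder average. Throughout, $V$ is a centered Gaussian field with $C^2$ realisations, and $f,U\in C^2[0,\infty)$ are independent of $N$ and satisfy
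\begin{equation}\label{hyp}
f'(0)<0<f''(0),\qquad U'(z)>0,\quad U''(z)\ge0\quad\mbox{for all } z\ge0 .
\end{equation}
We write $\mu(q)=U'(q/2)$. If $\#_s$ and $\#_m$ are the numbers of stationary points and of local minima of ${\cal H}$, the annealed complexities are
\[
\Sigma_j=\lim_{N\to\infty}\frac1N\ln\langle\#_j\rangle,\qquad j\in\{s,m\}.
\]

Such averages are given by the Kac--Rice formula. The index of a symmetric matrix $\hat M$ is its number of negative eigenvalues. Let $F_k(\hat M)$ equal $|\det\hat M|$ if the index is $k$, and zero otherwise. Put $F_m=F_0$ and $F_s=\sum_kF_k=|\det|$. Suppose that $E$ is a Gaussian field with $C^2$ realisations on $\mathbb{R}^N$ or on a sphere, and that $\nabla E(\x)$ has a density $p_\x$ at every point. Then almost surely all stationary points are non-degenerate, and for bounded continuous $\phi\ge0$
\begin{equation}\label{KR}
\Big\langle\sum_{\substack{\nabla E(\x)=0\\ \text{index }k}}\phi(E(\x))\Big\rangle
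=\int\Big\langle\phi(E(\x))\,F_k(\nabla^2E(\x))\,\Big|\,\nabla E(\x)=0\Big\rangle\,p_\x(0)\,d\x .
\end{equation}
Both sides may be restricted to an open set of $\x$. See \cite[Chapter 6]{AW}, and \cite[Sections 2 and 7]{AAL} for these smoothness assumptions.

For parabolic confinement, $\mu(q)=\mathrm{const}$, Fyodorov \cite{F04} reduced (\ref{KR}) to the eigenvalue density of the Gaussian Orthogonal Ensemble (GOE) and found $\Sigma_s$. Minima and saddles of given index were taken up in \cite{BD,FSW}. Fyodorov and Williams \cite{FW} then treated general $U$. They found that both complexities are positive exactly when
\begin{equation}\label{RSB}
\mu\!\left(-\frac{f'(0)}{f''(0)}\right)<\sqrt{f''(0)},
\end{equation}
identified this with the replica instability at zero temperature, and obtained the critical exponents two and three. Two steps of their derivation are heuristic. A rank-one term in the Hessian is dropped on the strength of its typical size, and minima are counted with the functional integral of \cite{DM}. The cubic coefficient is evaluated there only in the parabolic case.

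That case has since been understood along two routes. The first expresses the mean number of points of index $k$ through a single ordered GOE eigenvalue. The identity behind it is due to Auffinger, Ben Arous and \v{C}ern\'y \cite[Lemma 3.3]{ABC}; for the present model see Fyodorov and Nadal \cite{FN}, the review \cite{F15}, and Grela and Khoruzhenko \cite{GK}. One then inserts large deviation rates for extreme eigenvalues, or asymptotics of the eigenvalue density, and optimises. The second route, due to Ben Arous, Bourgade and McKenna \cite{BBM}, uses general asymptotics of random determinants and also covers anisotropic quadratic wells. For non-quadratic $U$ either route needs a further estimate of the rank-one term, uniform in $\x$, and we know of no complete proof in that generality.

Our aim is to show that one inequality, Lemma 1 below, does most of this work. It removes the rank-one term for every $N$. It reduces the whole regime of strong confinement to the critical point, where the trivial bound $e^{-x^2}\le1$ is enough. It also supplies the lower bound on the number of minima and the uniformity needed in the Laplace method. We keep the exact identity of the first route, and reprove it. The only asymptotic facts about random matrices that we use are the semicircle law and Gaussian concentration around it.

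We are not aware of an earlier statement of Lemma 1, but it has relatives. The cancellation in its proof is of the same kind as the identity $\langle\det(\hat A+\nabla^2V)\rangle=\det\hat A$ discussed in \cite[Appendix A]{FW}. Convexity properties of the functions $F_k$ go back to \v{S}ver\'ak \cite{Sv}. Schur complements are used to estimate Hessians with a distinguished radial direction by Auffinger and Zeng \cite{AZ}.

To state the results, put $\mu_{cr}=\sqrt{f''(0)}$ and $R_{cr}^2=-f'(0)/f''(0)$. We measure lengths in units of $R_{cr}$ and energies in units of $\mu_{cr}R_{cr}^2$. This replaces $\mu(q)$ by $\mu(R_{cr}^2q)/\mu_{cr}$ and makes
\[
f'(0)=-1,\qquad f''(0)=1,
\]
which we assume from now on. Condition (\ref{RSB}) becomes $\mu(1)<1$. Define $J(w)=\frac12(w-1-\ln w)$ and, for $0<\mu\le1$,
\begin{equation}\label{sigma}
\begin{aligned}
\sigma_s(\mu)&=J(\mu^2)=\int_\mu^1\frac{1-t^2}{t}\,dt,\\
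\sigma_m(\mu)&=J(\mu^2)-(1-\mu)^2=\int_\mu^1\frac{(1-t)^2}{t}\,dt .
\end{aligned}
\end{equation}
For $\mu\ge1$ set $\sigma_s(\mu)=\sigma_m(\mu)=0$. Finally, $\rho_{sc}(\lambda)=\frac1{2\pi}\sqrt{4-\lambda^2}$ is the semicircle density on $[-2,2]$.

\medskip\noindent{\bf Theorem.} {\it Consider the model (\ref{model}), (\ref{hyp}) in the above units.
\begin{enumerate}
\item[(i)] Both complexities exist, and
\begin{equation}\label{var}
\Sigma_j=\max_{q>0}\Phi_j(q),\qquad \Phi_j(q)=\sigma_j(\mu(q))-J\!\left(q\mu^2(q)\right).
\end{equation}
For constant $\mu(q)=\mu$ this gives $\Sigma_j=\sigma_j(\mu)$.
\item[(ii)] Both are positive if $\mu(1)<1$, and both are zero otherwise. The inequality $\mu(1)<1$ holds exactly when the de Almeida--Thouless eigenvalue of the replica-symmetric solution has a negative limit at zero temperature.
\item[(iii)] Take a family of such confinements with $\mu_\delta(1)=1-\delta$ and with $\mu_\delta'(q)\to\kappa<\infty$ as $(\delta,q)\to(0,1)$. Then, as $\delta\downarrow0$,
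\begin{equation}\label{crit}
\Sigma_s\sim\frac{\delta^2}{1+4\kappa},\qquad \Sigma_m\sim\frac{\delta^3}{3(1+2\kappa)^3}.
\end{equation}
\item[(iv)] Let $\mu(q)=\mu$ be constant, let $k/N\to\alpha\in[0,1)$, and define $h\in(-2,2]$ by $\alpha=\int_h^2\rho_{sc}$. If $\alpha>0$ or $\mu\le1$, the annealed complexity of stationary points of index $k$ is
\begin{equation}\label{index}
\Sigma(\mu,\alpha)=J(\mu^2)-\left(h/2-\mu\right)^2 .
\end{equation}
For $\mu=1-\delta$ and $\delta\downarrow0$ it is positive only if $\alpha=O(\delta^{3/2})$.
\end{enumerate}}

Where $\mu=\mu(q)<1$ one has $2\Phi_s=\mu^2(1-q)+\ln q$ and $2\Phi_m=2+\ln q-q\mu^2-(2-\mu)^2$. These are the functions $\Psi_<$ and $\Psi_m$ of \cite{FW}. The second sentence of (ii) concerns the equations of the replica method, as it does in \cite{FW}; we make no assertion about the true Gibbs measure. The counting uses only the law of $\nabla V$, so it applies equally to long-ranged potentials specified by $\langle[V(\x_1)-V(\x_2)]^2\rangle=2N[f(0)-f((\x_1-\x_2)^2/2N)]$.

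Section 2 contains the main argument. The two known GOE facts that it uses are derived in Appendices A and B. Appendix C computes the de Almeida--Thouless eigenvalue, and Appendix D proves part (iv).

\section{Complexities of stationary points and of minima}

\subsection{Monotonicity of the mean counts in the confinement}

Differentiating the covariance in (\ref{model}) shows that $\nabla V(\x)$ is a standard Gaussian vector. It is independent of the Hessian $\hat H=\nabla^2V(\x)$, and $\langle H_{ij}H_{kl}\rangle=\frac1N(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}+\delta_{ij}\delta_{kl})$. Hence, in law,
\begin{equation}\label{hess}
\hat H=\hat W+\xi\hat I .
\end{equation}
Here $\hat W$ is a GOE matrix, whose entries $W_{ij}$, $i\le j$, are independent centered Gaussians of variance $(1+\delta_{ij})/N$, and $\xi$ is an independent centered Gaussian of variance $1/N$.

For $n\le N$ let $\hat H_n$ be an $n\times n$ principal block of $\hat H$. For a positive definite $n\times n$ matrix $\hat A$ put
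\[
\cR_j(\hat A)=\frac{\langle F_j(\hat A+\hat H_n)\rangle}{\det\hat A}.
\]
By rotational invariance this is a symmetric function $\cR_j(a_1,\dots,a_n)$ of the eigenvalues of $\hat A$. For the empty matrix we set $F_s=F_m=\cR_s=\cR_m=1$.

With $q=\x^2/N$, the confining potential has gradient $\y=\mu(q)\x$. Its Hessian $\hat A(\x)$ has eigenvalues
\begin{equation}\label{eig}
\mu(q)+2q\mu'(q),\ \mu(q),\ \dots,\ \mu(q).
\end{equation}
By (\ref{hyp}), the map $\x\mapsto\y$ is a diffeomorphism of $\mathbb{R}^N$ with Jacobian $\det\hat A(\x)$. Changing variables in (\ref{KR}) gives
\begin{equation}\label{count}
\langle\#_j\rangle=\int_{\mathbb{R}^N}\cR_j(\hat A(\x))\,\frac{e^{-\y^2/2}}{(2\pi)^{N/2}}\,d\y .
\end{equation}
By the same computation, $\cR_j(\hat A)$ for $n=N$ is the mean count in the quadratic well $\frac12\x^T\hat A\x$.

\medskip\noindent{\bf Lemma 1.} {\it For $j\in\{s,m\}$ the function $\cR_j(a_1,\dots,a_n)$ is non-increasing in each $a_i>0$, and
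\[
\cR_j(a_1,a_2,\dots,a_n)\ge\cR_j(a_2,\dots,a_n)\ge1 .
\]}

\noindent{\it Proof.} Write $F=F_j$. On scalars $F(z)$ is $|z|$ or $z_+=\max(z,0)$, so it is convex and $F(z)\ge z$. Split off the first row and column:
\[
\mathrm{diag}(a_1,\dots,a_n)+\hat H_n=\begin{pmatrix}a_1+H_{11}&\mathbf{v}^T\\ \mathbf{v}&\hat M\end{pmatrix},
\qquad Y=H_{11}-\mathbf{v}^T\hat M^{-1}\mathbf{v}.
\]
The block $\hat M$ is almost surely invertible. Eliminating $\mathbf{v}$ by a congruence turns the matrix into $\mathrm{diag}(a_1+Y,\hat M)$ and preserves both determinant and index. Therefore
\begin{equation}\label{psi}
\cR_j(a_1,\dots,a_n)=\frac{\psi(1/a_1)}{a_2\cdots a_n},\qquad
\psi(t)=\big\langle F(\hat M)\,F(1+tY)\big\rangle .
\end{equation}
The averages here and below are finite, because the entries of $F(\hat M)\hat M^{-1}$ are bounded in modulus by minors of $\hat M$.

We claim that $\langle F(\hat M)Y\rangle=0$. We have $H_{11}=W_{11}+\xi$, and $W_{11},\mathbf{v}$ are independent of $(\xi,\hat M)$. Averaging over them,
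\begin{equation}\label{ibp}
\langle F(\hat M)\,Y\rangle=\langle\xi F(\hat M)\rangle-\frac1N\big\langle F(\hat M)\,\Tr\,\hat M^{-1}\big\rangle .
\end{equation}
For fixed $\hat W$ the eigenvalues of $\hat M$ are $\xi+\nu_i$, with $\nu_i$ not depending on $\xi$. So $F(\hat M)=\prod_iF(\xi+\nu_i)$ is a continuous, piecewise polynomial function $g(\xi)$, and $g'(\xi)=F(\hat M)\,\Tr\,\hat M^{-1}$ except at finitely many points. Gaussian integration by parts, $\langle\xi g\rangle=\frac1N\langle g'\rangle$, shows that (\ref{ibp}) vanishes.

It follows that $\psi(t)\ge\langle F(\hat M)(1+tY)\rangle=\psi(0)$. Being convex, $\psi$ is then non-decreasing on $[0,\infty)$. By (\ref{psi}), $\cR_j$ is non-increasing in $a_1$ and is at least $\psi(0)/(a_2\cdots a_n)=\cR_j(a_2,\dots,a_n)$. Symmetry and iteration give the rest. \hfill$\square$

\medskip
Let $\cN_j^{(N)}(\mu)=\cR_j(\mu\hat I_N)$ be the mean count in dimension $N$ for the parabolic well $\frac12\mu\x^2$. In (\ref{eig}) we may lower the first eigenvalue to $\mu(q)$, or delete it. Lemma 1 then gives
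\begin{equation}\label{sandwich}
\cN_j^{(N-1)}\!\left(\sqrt{\tfrac N{N-1}}\,\mu(q)\right)\le\cR_j(\hat A(\x))\le\cN_j^{(N)}(\mu(q)).
\end{equation}
The square root appears because the variances in $\hat H_{N-1}$ are proportional to $1/N$ rather than $1/(N-1)$. The rank-one term has disappeared, however large $\mu'(q)$ may be.

\subsection{The two complexities for a parabolic confinement}

Let $\hat G$ be a GOE matrix of size $N+1$, still with variances $(1+\delta_{ij})/N$, and let $\lambda_0>\dots>\lambda_N$ be its eigenvalues. We need two facts. The first is the exact identity (Appendix A)
\begin{equation}\label{exact}
\langle F_k(\mu\hat I+\hat H)\rangle=b_N\,e^{N(\mu^2-1)/2}\,{\cal D}_k(\mu),\qquad
{\cal D}_k(\mu)=\big\langle e^{-N(\lambda_k/2-\mu)^2}\big\rangle,
\end{equation}
valid for all real $\mu$, where $b_N$ depends only on $N$ and $b_N\to2$. Dividing by $\mu^N$ for $\mu>0$,
\begin{equation}\label{par}
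\cN_s^{(N)}(\mu)=b_Ne^{NJ(\mu^2)}\sum_{k=0}^N{\cal D}_k(\mu),\qquad
\cN_m^{(N)}(\mu)=b_Ne^{NJ(\mu^2)}\,{\cal D}_0(\mu).
\end{equation}
The second is the semicircle law with Gaussian concentration (Appendix B). For every interval $\Delta$ and every $\eta>0$ there is $c>0$ such that, for large $N$,
\begin{equation}\label{sc}
\Prob\left\{\left|\frac{\#\{k:\lambda_k\in\Delta\}}{N+1}-\int_\Delta\rho_{sc}\right|>\eta\right\}\le e^{-cN^2}.
\end{equation}

\medskip\noindent{\bf Lemma 2.} {\it For $j\in\{s,m\}$ and any $\mu_0>0$, $\frac1N\ln\cN_j^{(N)}(\mu)\to\sigma_j(\mu)$ uniformly in $\mu\ge\mu_0$.}

\medskip\noindent{\it Proof.} For $\mu\ge1$, Lemma 1 and the bound ${\cal D}_k\le1$ give
\begin{equation}\label{strong}
1\le\cN_m^{(N)}(\mu)\le\cN_s^{(N)}(\mu)\le\cN_s^{(N)}(1)\le(N+1)\,b_N,
\end{equation}
which settles that range uniformly.

Now fix $0\le\mu<1$ and $0<\epsilon<1-\mu$, and let $N$ be large. By (\ref{sc}), some $\lambda_k/2$ lies within $\epsilon$ of $\mu$ with probability at least $\frac12$. Hence
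\begin{equation}\label{Ds}
\tfrac12e^{-N\epsilon^2}\le\sum_k{\cal D}_k(\mu)\le N+1 .
\end{equation}
Also by (\ref{sc}), $\lambda_0/2\ge1-\epsilon$ outside an event of probability $e^{-cN^2}$. In the other direction, (\ref{strong}) at $\mu=1$ gives $1/b_N\le{\cal D}_0(1)\le\Prob\{|\lambda_0/2-1|\le\epsilon\}+e^{-N\epsilon^2}$, so that
\begin{equation}\label{edge}
\Prob\{|\lambda_0/2-1|\le\epsilon\}\ge\tfrac13 .
\end{equation}
These two observations yield
\begin{equation}\label{Dm}
\tfrac13e^{-N(1-\mu+\epsilon)^2}\le{\cal D}_0(\mu)\le e^{-N(1-\mu-\epsilon)^2}+e^{-cN^2}.
\end{equation}
Insert (\ref{Ds}) and (\ref{Dm}) in (\ref{par}), and let $N\to\infty$ and then $\epsilon\to0$. This proves convergence at each $\mu\in(0,1)$. It is uniform on $[\mu_0,1]$, because the functions are monotone by Lemma 1 and the limit is continuous. \hfill$\square$

\subsection{General smooth confinement and the common threshold}

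The variable $w=\y^2/N=q\mu^2(q)$ increases strictly and continuously from $0$ to $\infty$ with $q$. Under the Gaussian measure in (\ref{count}) it has the law of $\chi_N^2/N$, namely
\[
c_N\,e^{-NJ(w)}\,\frac{dw}{w},\qquad c_N=\frac{(N/2e)^{N/2}}{\Gamma(N/2)}\sim\sqrt{\frac N{4\pi}} .
\]
We have $\mu(q)\ge\mu(0)>0$, and $|\mu\,\sigma_j'(\mu)|\le1$ by (\ref{sigma}). Lemma 2 therefore shows that both ends of (\ref{sandwich}) equal $e^{N\sigma_j(\mu(q))+o(N)}$, uniformly in $q$. Thus
\[
\langle\#_j\rangle=e^{o(N)}\int_0^\infty e^{N\Phi_j(q(w))}\,\frac{dw}{w}.
\]
The function $e^{\Phi_j}$ is continuous and bounded by a constant times $\sqrt w\,e^{-w/2}$. Its norm in $L^N(dw/w)$ therefore tends to its maximum. This proves part (i).

Let $\bar q$ be the point where $w=1$. Since $w$ increases with $q$ and equals $\mu^2(1)$ at $q=1$, while $\mu(\bar q)=\bar q^{-1/2}$,
\begin{equation}\label{equiv}
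\mu(1)<1\iff\bar q>1\iff\mu(\bar q)<1 .
\end{equation}
Taking $q=\bar q$ in (\ref{var}) gives $\Sigma_s\ge\Sigma_m\ge\sigma_m(\mu(\bar q))\ge0$. By (\ref{sigma}) and (\ref{equiv}), the last inequality is strict if $\mu(1)<1$.

Conversely, suppose that $\Phi_s(q)>0$ for some $q$. Since $J\ge0$, this requires $\mu(q)<1$ and $J(q\mu^2(q))<J(\mu^2(q))$. As $J$ decreases on $(0,1]$, we must have $q>1$. Hence
\begin{equation}\label{window}
\Phi_s(q)>0\quad\Longrightarrow\quad q>1\ \mbox{ and }\ \mu(1)\le\mu(q)<1 .
\end{equation}
So both complexities vanish when $\mu(1)\ge1$. Appendix C shows that the de Almeida--Thouless eigenvalue tends to $\mu^2(\bar q)-1$ at zero temperature. With (\ref{equiv}) this proves part (ii).

\subsection{Behaviour of the complexities near the critical confinement}

Let $\mu=\mu_\delta$ be as in part (iii). For small $u$ and $v$, the definitions give
\[
\sigma_s(1-u)=u_+^2+O(|u|^3),\qquad \sigma_m(1-u)=\tfrac13u_+^3+O(u^4),
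\]
and $J(1+v)=\frac14v^2+O(|v|^3)$. Both maxima in (\ref{var}) are attained in the set where $\Phi_s>0$, and this set also contains $\bar q$. On it, (\ref{window}) gives $1-\delta\le\mu(q)<1$, and so $J(w)<\sigma_s(1-\delta)=O(\delta^2)$. Hence $w=1+O(\delta)$ and $q=w/\mu^2(q)=1+O(\delta)$. We may therefore restrict to $q=1+\delta t$ with $0\le t\le C$, for a fixed $C\ge2$. Uniformly in such $t$,
\begin{equation}\label{expand}
1-\mu(q)=\delta(1-\kappa t)+o(\delta),\qquad w-1=\delta\big[(1+2\kappa)t-2\big]+o(\delta).
\end{equation}

It follows that $\Phi_s/\delta^2$ converges uniformly to $(1-\kappa t)_+^2-\frac14[(1+2\kappa)t-2]^2$. This equals $t-(\kappa+\frac14)t^2$ when $\kappa t\le1$ and is non-positive otherwise. Its maximum is $1/(1+4\kappa)$, at $t=2/(1+4\kappa)$, which is the first formula in (\ref{crit}).

For minima, let $q_m$ maximise $\Phi_m$. Then
\[
\sigma_m(\mu(\bar q))\le\Sigma_m\le\sigma_m(\mu(q_m)).
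\]
At $q_m$, positivity of $\Phi_m$ gives $J(w)<\sigma_m(1-\delta)=O(\delta^3)$, so $w-1=o(\delta)$. At $\bar q$ we have $w=1$. By (\ref{expand}), at both points $t\to2/(1+2\kappa)$ and $1-\mu(q)\sim\delta/(1+2\kappa)$. Both bounds on $\Sigma_m$ are thus asymptotic to $\delta^3/[3(1+2\kappa)^3]$. This proves part (iii).

\subsection{On the hard-wall confinement}

A particle in the ball $|\x|<R\sqrt N$ with no confining potential is outside (\ref{hyp}), but the same estimates cover it. By (\ref{KR}), the mean count in the interior is $(2\pi)^{-N/2}\langle F_j(\hat H)\rangle$ times the volume $(2\pi eR^2)^{N/2}e^{o(N)}$. Formulae (\ref{exact}), (\ref{Ds}) and (\ref{Dm}) at $\mu=0$ give
\[
\Sigma_s=\ln R,\qquad\Sigma_m=\ln R-1,
\]
as found in \cite{BD,FSW}. Here the two thresholds differ, whereas by part (ii) they coincide for every confinement satisfying (\ref{hyp}), however steep.

\section{Conclusions and open questions}

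For confinements satisfying (\ref{hyp}), the mean counts lie between two averages of parabolic counts over a single $\chi^2$ variable $w$. Its typical value $w=1$ selects the squared radius $\bar q$, which is also the zero-temperature replica-symmetric value of $\x^2/N$. Positivity of either complexity and the replica instability all reduce to $\mu(\bar q)<1$. Near the threshold, the gain of order $\delta^3$ available to minima cannot pay for a shift of $w$ of order $\delta$. This is why the cubic coefficient is simple and does not involve $\mu''$.

Lemma 1 and (\ref{count}) do not use spherical symmetry. For any $C^2$ confinement whose Hessian has all its eigenvalues in $[\mu_-,\mu_+]\subset(0,\infty)$, they give $\cN_j^{(N)}(\mu_+)\le\langle\#_j\rangle\le\cN_j^{(N)}(\mu_-)$. It would be interesting to know whether the two thresholds coincide throughout that class. Our argument concerns first moments only, and we do not know whether a similar monotonicity holds for $\langle\ln\#_j\rangle$.

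\appendix
\vskip 1cm
{\noindent\large\bf APPENDICES}

\section{A geometric derivation of the identity (\ref{exact})}

The identity is known \cite{F04,ABC,FN,GK}. We derive it by applying (\ref{KR}) to a landscape whose stationary points are known in advance. This device is used by Nicolaescu \cite{Nic}; see also \cite[Remark 2.3]{ABC}.

Take $E(\x)=-\frac12\x^T\hat G\x$ on the unit sphere $S^N\subset\mathbb{R}^{N+1}$. It has exactly two stationary points of index $k$, the unit eigenvectors belonging to $\lambda_k$, and there $-2E=\lambda_k$. At the pole $(1,0,\dots,0)$, the value $s=-2E=G_{00}$ has variance $2/N$, and the gradient $(-G_{0i})_{i\ge1}$ has covariance $\hat I/N$. The Hessian is $s\hat I+\hat W$, where $\hat W=(-G_{il})_{i,l\ge1}$ is distributed as in (\ref{hess}). The gradient, $s$ and $\hat W$ are independent. By rotational invariance, (\ref{KR}) becomes
\[
2\langle\phi(\lambda_k)\rangle=|S^N|\left(\frac N{2\pi}\right)^{N/2}
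\int\phi(s)\,\langle F_k(s\hat I+\hat W)\rangle\,\sqrt{\frac N{4\pi}}\,e^{-Ns^2/4}\,ds .
\]
Choose $\phi(s)=e^{-N(s/2-\mu)^2}$ and note that $(s/2-\mu)^2+s^2/4=(s-\mu)^2/2+\mu^2/2$. By (\ref{hess}), the integral equals $2^{-1/2}e^{-N\mu^2/2}\langle F_k(\mu\hat I+\hat H)\rangle$. Since $|S^N|=2\pi^{(N+1)/2}/\Gamma(\frac{N+1}2)$, we obtain (\ref{exact}) with
\[
b_N=\sqrt{\frac2\pi}\left(\frac{2e}N\right)^{N/2}\Gamma\!\left(\frac{N+1}2\right),
\]
which tends to $2$ by Stirling's formula.

\section{The number of GOE eigenvalues in an interval}

We recall the textbook proof of (\ref{sc}) \cite[Sections 2.1 and 2.3]{AGZ}. For a bounded $1$-Lipschitz function $g$ put $L=\frac1{N+1}\sum_kg(\lambda_k)$. Wigner's theorem states that $\langle L\rangle\to\int g\rho_{sc}$. The Hoffman--Wielandt inequality, $\sum_k(\lambda_k-\lambda_k')^2\le\Tr(\hat G-\hat G')^2$, shows that $L$ is a $(\sqrt2/N)$-Lipschitz function of the independent standard Gaussians that make up $\hat G$. A $K$-Lipschitz function of such variables deviates from its mean by more than $t$ with probability at most $2e^{-t^2/2K^2}$, which here is $2e^{-N^2t^2/4}$. Approximating the indicator of $\Delta$ from above and below by bounded Lipschitz functions gives (\ref{sc}).

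\section{The replica-symmetric solution at low temperature}

This appendix repeats the computation of \cite{FS,FW} in short form. The continuation $n\to0$ is part of the definition of the replica-symmetric solution and of its eigenvalue.

Let $Z=\int e^{-{\cal H}/T}d\x$. Average $Z^n$ over $V$ and pass to the overlaps $q_{ab}=\x_a\cdot\x_b/N$, with volume element proportional to $(\det Q)^{(N-n-1)/2}dQ$. Up to a constant, the exponential part of the integrand is $e^{-NS_n(Q)/T}$, where
\[
S_n(Q)=\sum_aU\!\left(\frac{q_{aa}}2\right)-\frac T2\ln\det Q-\frac1T\sum_{a<b}f\!\left(\frac{q_{aa}+q_{bb}}2-q_{ab}\right).
\]
The replica-symmetric matrix has $q_{aa}=q_d$ and $q_{ab}=q_d-\tau$ for $a\ne b$. For it,
\[
\lim_{n\to0}\frac{S_n}n=U\!\left(\frac{q_d}2\right)-\frac T2\left(\ln\tau+\frac{q_d-\tau}\tau\right)+\frac{f(\tau)}{2T},
\]
and stationarity in $q_d$ and $\tau$ means
\begin{equation}\label{RS}
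\tau=\frac T{\mu(q_d)},\qquad q_d=\tau-\frac{f'(\tau)}{\mu^2(q_d)} .
\end{equation}
The de Almeida--Thouless modes are the symmetric perturbations $\hat\eta$ of $Q$ with zero diagonal and zero row sums. They satisfy $Q^{-1}\hat\eta=\hat\eta/\tau$, so the second variation of $S_n$ along them is
\[
\left(\frac T{2\tau^2}-\frac{f''(\tau)}{2T}\right)\Tr\,\hat\eta^2=\frac{\Lambda}{2T}\,\Tr\,\hat\eta^2,\qquad
\Lambda=\mu^2(q_d)-f''(\tau).
\]
We call $\Lambda$ the de Almeida--Thouless eigenvalue; the instability condition is $\Lambda<0$.

As $T\to0$ we have $\tau\le T/\mu(0)\to0$. For small $T$, the right side of the second equation in (\ref{RS}) is then a positive continuous function of $q_d\ge0$, bounded uniformly in $T$. So solutions exist and remain bounded. Along any of them $q_d\mu^2(q_d)=T\mu(q_d)-f'(\tau)\to1$. Hence $q_d\to\bar q$ and $\Lambda\to\mu^2(\bar q)-1$.

\section{Stationary points with a prescribed index}

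For parabolic confinement, (\ref{KR}) and (\ref{exact}) give the mean number of stationary points of index $k$ as $b_Ne^{NJ(\mu^2)}{\cal D}_k(\mu)$. Let $k/N\to\alpha$ and fix $\epsilon>0$.

If $0<\alpha<1$, apply (\ref{sc}) to the half-lines $(h\pm2\epsilon,\infty)$. It shows that $|\lambda_k-h|\le2\epsilon$ outside an event of probability $e^{-cN^2}$. Since $\epsilon$ is arbitrary, $\frac1N\ln{\cal D}_k(\mu)\to-(h/2-\mu)^2$.

If $\alpha=0$, then $h=2$, and (\ref{sc}) gives $\lambda_k/2\ge1-\epsilon$ outside such an event. Together with $\lambda_k\le\lambda_0$ and (\ref{edge}), this shows that $|\lambda_k/2-1|\le\epsilon$ with probability at least $\frac14$ for large $N$. For $\mu\le1$ we get
\[
\tfrac14e^{-N(1-\mu+\epsilon)^2}\le{\cal D}_k(\mu)\le e^{-N(1-\mu-\epsilon)_+^2}+e^{-cN^2},
\]
and the same limit follows. This proves (\ref{index}).

At $\mu=1-\delta$, positivity of (\ref{index}) requires $|h/2-\mu|<\sqrt{J(\mu^2)}=O(\delta)$. Thus $2-h=O(\delta)$ and $\alpha=O(\delta^{3/2})$, which completes part (iv). For fixed $\alpha>0$ we have $\partial_\mu\Sigma=h-\mu-1/\mu<0$ and $\Sigma(1,\alpha)<0$, while $\Sigma\to\infty$ as $\mu\to0$. Each such complexity therefore vanishes linearly at its own threshold, which lies strictly below $\mu=1$.

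\end{document}
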